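\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title[Second-order conditions in nonregular directions]{Second-order optimality conditions in nonregular directions: the exact smoothness for Goh's condition in control-affine problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study multiobjective control-affine problems with terminal constraints and a closed convex control set, whose data are only of class $C^{1,s-1}$, $1<s\le 2$. Without a constraint qualification, we prove that one multiplier satisfies Goh's second-order condition in all directions along which the control set is flat to two explicit orders depending on $s$. Neither order can be lowered. For a quadratic cost, the resulting threshold is $s=\sqrt2$. In particular, sub-Riemannian length minimizers in step two are normal and of class $C^{2,s-1}$ if $s>\sqrt2$. If $s\le\sqrt2$, they can be strictly abnormal, and the best H\"older exponent of their velocity is $(s-1)/(2-s)$.
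\end{abstract}

\maketitle

\section{Introduction}

Let $1<s\le2$. A mapping is of class $C^{1,s-1}$ if it is differentiable and its derivative is locally H\"older continuous with exponent $s-1$. Let $f,g_1,\dots,g_k$ be vector fields on $\R^n$, and let $F\colon\R^n\to\R^m$ and $H\colon\R^n\to\R^l$ be mappings, all of this class. Let $Q\subset\R^k$ be a nonempty closed convex set. Writing $g_v:=\sum_iv_ig_i$ for $v\in\R^k$, we consider the multiobjective problem
\begin{equation}\notag
(P)\qquad
\begin{cases}
\text{Min}_{\R^m_+}\ F(x(1))\\
\text{subject to}\\
\dot x=f(x)+g_{u}(x),\quad x(0)=x^0,\quad H(x(1))=0,\\
u\in L^\infty([0,1],\R^k),\quad u(t)\in Q\ \text{ a.e.}
\end{cases}
\end{equation}

Such problems are the model for the abstract programs of P\'ales and Zeidan \cite{PZ} and of Huy, Kien, Lee and Tuyen \cite{HKLT}. Their second-order rule needs no constraint qualification and allows constraint mappings which are only strictly differentiable. It is informative in \emph{regular} critical directions, for which two kinds of sets are nonempty: the second-order weak directional derivatives of the constraint mappings, and the set of second-order admissible variations of the convex constraint. The latter produces the envelope-like term of Kawasaki \cite{Kaw}. In \cite{HKLT} the rule is stated for nonregular directions too, but there its right-hand side equals $-\infty$.

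Both kinds of nonregularity occur in $(P)$. If $s<2$, the second-order difference quotients of the state equation may be unbounded. If the boundary of $Q$ leaves its tangent faster than a parabola, there is no second-order admissible variation. Our aim is to decide when a second-order condition survives in these directions. We do so for Goh's condition \cite{Goh},
\begin{equation}\label{goh}
\langle p(t),[g_v,g_w](\hat x(t))\rangle=0,\qquad [g_v,g_w]:=g_w'g_v-g_v'g_w,
\end{equation}
where $p$ is an adjoint arc. It comes from the second variation, yet it involves only first derivatives of the data, so it makes sense for every $s$.

The closest earlier work is as follows. For smooth data, Agrachev and Sarychev \cite{AS96,AS99} deduced \eqref{goh} at abnormal points from the finiteness of a Morse index; see \cite{BMP,Joz,Rif} for later developments. A well-known consequence is that every length minimizer of a smooth sub-Riemannian structure of step two is normal. Frankowska and Tonon \cite{FT} treated control constraints for twice differentiable data. Angrisani and Rampazzo \cite{AR} obtained a set-valued Goh condition for Lipschitz vector fields and controls interior to the control set. Empty second-order tangent sets are dealt with in \cite{BGYZZ,CW}, for twice differentiable mappings. To our knowledge, the joint effect of a nonsmooth state equation and a curved control set has not been determined.

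We show that this effect is governed by the two exponents
\begin{equation}\label{exponents}
q_1:=\frac{s}{s-1}-\frac2s,\qquad q_2:=\frac{s}{s-1}.
\end{equation}
Call a direction $v$ \emph{flat} if $\hat u(t)+av$ can be returned to $Q$ by a correction which is $o(|a|^{q_1})$, and whose terminal effect is $o(|a|^{q_2})$ modulo the largest subspace in the cone of first-order variations. We prove the following.
\begin{enumerate}[\rm(a)]
\item One multiplier satisfies \eqref{goh} for almost all $t$ and all flat $v,w$, without any constraint qualification (Theorem \ref{main}). For every $s$, this is false if either $o$ is replaced by $O$ (Theorem \ref{sharp}).
\item For a quadratic cost with fixed endpoints, the requirement becomes $q_1<2$, that is, $s>\sqrt2$. Goh's condition holds for all strictly abnormal minimizers of all $C^{1,s-1}$ sub-Riemannian structures if and only if $s>\sqrt2$ (Corollary \ref{lagrange} and Theorem \ref{example}).
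\item In step two, length minimizers are of class $C^{2,s-1}$ if $s>\sqrt2$. If $s\le\sqrt2$, they are of class $C^{1,(s-1)/(2-s)}$, and this exponent is optimal (Theorems \ref{regularity} and \ref{example}). Thus their regularity jumps at $\sqrt2$.
\end{enumerate}

The number $\sqrt2$ arises as follows. A loop of size $y$ moves the endpoint by $y^2$ along a bracket. To dominate the H\"older remainder, the loop must be completed in time less than $y^{2-s}$, and it then costs energy of order at least $y^s$. Recovering this energy by a first-order variation creates a new remainder of order $y^{s^2}$, which has to be smaller than $y^2$.

Three sections follow. Section \ref{S2} contains an expansion of the terminal mapping and the variations that we use. Section \ref{S3} is devoted to the optimality conditions and the regularity of minimizers, and Section \ref{S4} to their sharpness.

\section{Second-order expansions and second-order variations}\label{S2}

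\subsection{Second-order expansions}
Let $\mathcal U$ be the set of $u\in L^\infty([0,1],\R^k)$ with values in $Q$. We denote by $x_u$ the trajectory of a control $u$ and by $\|\cdot\|_r$ the norm of $L^r$. Fix a feasible control $\hat u$, represented by a bounded Borel function with values in $Q$. Put $\hat x:=x_{\hat u}$, $\Phi:=(F,H)$, and
\[
A(t):=f'(\hat x(t))+g'_{\hat u(t)}(\hat x(t)),\qquad B(t)v:=g_v(\hat x(t)).
\]
Let $R$ solve $\dot R=-RA$, $R(1)=\mathrm{Id}$, and put $M(t):=\Phi'(\hat x(1))R(t)$. For $d\in L^\infty$, the solution of $\dot\xi=A\xi+Bd$, $\xi(0)=0$, is
\begin{equation}\label{xi}
\xi_d(t)=R(t)^{-1}\int_0^tRBd .
\end{equation}
Define
\[
\cL d:=\int_0^1MBd\,dt,\qquad
\cB(d):=\int_0^1M(t)\,g'_{d(t)}(\hat x(t))\,\xi_d(t)\,dt .
\]
The letter $C$ denotes constants which may change from line to line.

\begin{proposition}\label{expansion}
If $d,e\in L^\infty$ and $\|d\|_1+\|e\|_1$ is small enough, then $u:=\hat u+d+e$ satisfies
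\[
\big|\Phi(x_u(1))-\Phi(\hat x(1))-\cL(d+e)-\cB(d)\big|\le C\Theta,
\]
where $C$ is independent of $d,e$ and
\[
\Theta:=\|\xi_d\|_s^s+|\xi_d(1)|^s+\|e\|_1^s+\|d\|_1\|e\|_1+\|d\|_1^{1+s}.
\]
\end{proposition}

\begin{proof}
Put $N:=\|d\|_1+\|e\|_1$ and $\delta:=x_u-\hat x$. By Gronwall's lemma, $x_u$ exists on $[0,1]$, depends continuously on $u$, and satisfies $\|\delta\|_\infty\le CN$. For small $N$ we have $\Theta\le1$ and $N^{1+s}+N\|e\|_1\le C\Theta$. The function $\zeta:=\delta-\xi_d-\xi_e$ satisfies
\[
\dot\zeta=A\zeta+g'_{d+e}(\hat x)\delta+r,\qquad \zeta(0)=0,\qquad |r|\le C(1+|d|+|e|)|\delta|^s .
\]
Hence $\|r\|_1\le C(\Theta+\|\zeta\|_\infty^s)$ and $\|\zeta\|_\infty\le C(N^2+\Theta+\|\zeta\|_\infty^s)$. Since $\|\zeta\|_\infty\le CN$ and $s>1$, the last term can be absorbed, and $\|\zeta\|_\infty\le C(N^2+\Theta)$. As $2s\ge1+s$ and $3\ge1+s$, it follows that
\[
\|\zeta\|_\infty^s+N\|\zeta\|_\infty+\|r\|_1\le C\Theta .
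\]
Thus $g'_{d+e}\delta-g'_d\xi_d=g'_e\delta+g'_d(\xi_e+\zeta)$ has $L^1$ norm at most $C\Theta$, and
\[
\Phi'(\hat x(1))\delta(1)=\cL(d+e)+\cB(d)+O(\Theta).
\]
Finally, the Taylor remainder of $\Phi$ is at most $C|\delta(1)|^s\le C\Theta$.
\end{proof}

\subsection{Second-order variations}
The \emph{cone of first-order variations} $K\subset\R^{m+l}$ is the cone generated by the convex set
\[
\mathcal G:=\{\cL(u-\hat u)+\pi\;|\;u\in\mathcal U,\ \pi\in\R^m_+\times\{0\}\}.
\]
It need not be closed. Put $K_0:=K\cap(-K)$ and
\[
\Lambda:=\{\lambda\in\R^{m+l}\;|\;\langle\lambda,z\rangle\ge0\ \ \forall z\in K\}.
\]
For $\lambda=(\mu,\nu)$, the arc $p_\lambda:=M^T\lambda$ solves
\begin{equation}\label{adjoint}
\dot p=-A^Tp,\qquad p(1)=F'(\hat x(1))^T\mu+H'(\hat x(1))^T\nu .
\end{equation}
Clearly, $\lambda\in\Lambda$ if and only if $\mu\in\R^m_+$ and, for almost all $t$,
\begin{equation}\label{minimum}
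\langle p_\lambda(t),B(t)(u-\hat u(t))\rangle\ge0\qquad\forall u\in Q .
\end{equation}
So $\Lambda\setminus\{0\}$ is the usual set of Fritz John multipliers. We equip $\R^k$ with the seminorms
\[
|c|_t:=\dist\big(M(t)B(t)c,\,K_0\big),\qquad t\in[0,1].
\]

\begin{definition}\label{flat}
Let $q_1,q_2$ be given by \eqref{exponents}. A vector $v\in\R^k$ is a \emph{flat direction} at time $t$ if there are vectors $c_a$, $a\in\R$, such that $\hat u(t)+av+c_a\in Q$ and
\[
|c_a|=o(|a|^{q_1}),\qquad |c_a|_t=o(|a|^{q_2})\qquad\text{as }a\to0 .
\]
The set of flat directions at time $t$ is denoted by $V(t)$.
\end{definition}

\begin{remark}\label{rem}
(i) We have $1\le q_1<q_2$ and
\begin{equation}\label{identities}
1+(q_1-1)(s-1)=\frac2s,\qquad 1+(q_2-1)(s-1)=2 .
\end{equation}
Moreover, $q_1<2$ if and only if $s>\sqrt2$. For $s=2$ we get $q_1=1$ and $q_2=2$.

(ii) If $K$ is closed, then $K_0=\Lambda^\perp$. The second requirement in Definition \ref{flat} then means that $\langle p_\lambda(t),B(t)c_a\rangle=o(|a|^{q_2})$ for every $\lambda\in\Lambda$.

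(iii) If $\Lambda$ is a subspace, then $K$ is closed, because a convex set whose closure is a finite-dimensional subspace equals that subspace.
\end{remark}

For $a\ne0$, put
\[
\Delta(t,v,a):=\inf\big\{|a|^{-q_1}|c|+|a|^{-q_2}|c|_t\;\big|\;\hat u(t)+av+c\in Q\big\}.
\]
Then $v\in V(t)$ if and only if $\Delta(t,v,a)\to0$ as $a\to0$. The function $\Delta$ is Borel in $t$, continuous in $(v,a)$ and convex in $v$. The set $V(t)$ is also stable under multiplication by real numbers. Hence $V(t)$ is a subspace and the graph of $V$ is Borel.

A continuous function $v\colon E\to\R^k$ on a compact set $E\subset[0,1]$ is called \emph{uniformly flat} if $\sup_{t\in E}\Delta(t,v(t),a)\to0$ as $a\to0$.

\begin{lemma}\label{correction}
Let $v,w$ be uniformly flat on $E$, and let $N\ge1$. There is a positive function $\omega$, with $\omega(a)\to0$ as $a\to0^+$, having the following property. For each small $a>0$ and each measurable $\phi\colon E\to\R^2$ with $|\phi_1|+|\phi_2|\le N$, there is a measurable $c$ such that, on $E$,
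\[
\hat u+a(\phi_1v+\phi_2w)+c\in Q,\qquad |c(t)|\le\omega(a)a^{q_1},\qquad |c(t)|_t\le\omega(a)a^{q_2}.
\]
Moreover, $c$ vanishes where $\phi$ does, and $\phi\mapsto c$ is continuous in $L^\infty$.
\end{lemma}

\begin{proof}
By uniform flatness, for a suitable $\omega$ there are functions $c_1^\pm,c_2^\pm$ which obey the two bounds and satisfy
\[
\hat u\pm Nav+c_1^\pm\in Q,\qquad \hat u\pm Naw+c_2^\pm\in Q .
\]
They can be made measurable by taking, at each $t$, the first suitable term of a dense sequence in $Q$. Let $\phi_i^\pm$ be the positive and negative parts of $\phi_i$. Since $Q$ is convex and contains $\hat u(t)$, the function $c:=N^{-1}\sum_{i=1}^2(\phi_i^+c_i^++\phi_i^-c_i^-)$ has the required properties.
\end{proof}

The next lemma provides loops. Trigonometric variations are classical in proofs of Goh's condition \cite{AS96,Rif}. We need their first-order effect to vanish exactly.

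\begin{lemma}\label{loops}
Let $v,w\colon E\to\R^k$ be continuous on a compact set $E\subset[0,1]$, let $t_0\in E\cap(0,1)$ be a density point of $E$, and let $j\ge1$ be an integer. For small $\tau>0$, put $I:=[t_0+(j-1)\tau,\,t_0+j\tau]$. There are measurable functions $\phi^\tau$ with values in $\R^2$, bounded uniformly in $\tau$ and vanishing outside $E\cap I$, such that $d^\tau:=\phi_1^\tau v+\phi_2^\tau w$ has the following properties:
\begin{enumerate}[\rm(i)]
\item $\xi_{d^\tau}$ vanishes outside $I$, $\cL d^\tau=0$, and $\int_0^1\langle\hat u,d^\tau\rangle\,dt=0$;
\item $\tau^{-2}\cB(d^\tau)\to M(t_0)[g_{v(t_0)},g_{w(t_0)}](\hat x(t_0))$ as $\tau\to0^+$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $r=r(t)$ be the increasing affine map of $I$ onto $[0,1]$. For $\kappa\in\R^{n+2}$, put
\[
\gamma(r):=\sum_{i=1}^{n+2}\kappa_i\big(\cos(2\pi ir)-1,\ \sin(2\pi ir)\big),
\]
and let $\phi^\tau(t):=\gamma'(r(t))$ on $E\cap I$. The equations $\int RBd^\tau=0$ and $\int\langle\hat u,d^\tau\rangle=0$ are $n+1$ homogeneous linear conditions on $\kappa$. Choose a solution with $\pi\sum_ii\kappa_i^2=1$. Then (i) follows from \eqref{xi}. The closed curves $\gamma$ are bounded in $C^1$ uniformly in $\tau$, and
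\[
\int_0^1\gamma_1\gamma_2'\,dr=-\int_0^1\gamma_2\gamma_1'\,dr=1 .
\]
Write $X:=g_{v(t_0)}$ and $Y:=g_{w(t_0)}$, and evaluate these fields and their derivatives at $\hat x(t_0)$. Since $|I\setminus E|=o(\tau)$, formula \eqref{xi} gives $\xi_{d^\tau}=\tau(\gamma_1X+\gamma_2Y)+o(\tau)$ uniformly on $I$. Therefore
\begin{align*}
\tau^{-2}\cB(d^\tau)&=M(t_0)\int_0^1(\gamma_1'X'+\gamma_2'Y')(\gamma_1X+\gamma_2Y)\,dr+o(1)\\
&=M(t_0)(Y'X-X'Y)+o(1).\qedhere
\end{align*}
\end{proof}

\section{Optimality conditions}\label{S3}

\begin{definition}
A feasible control $\hat u$ is a \emph{local weak Pareto efficient solution} of $(P)$ if some $L^\infty$ neighborhood of $\hat u$ contains no feasible control $u$ such that $F_j(x_u(1))<F_j(\hat x(1))$ for all $j=1,\dots,m$.
\end{definition}

We shall use the following fact. If a finite-dimensional subspace lies in the convex cone generated by a set, then its vectors are combinations of finitely many fixed elements of that set, with nonnegative, continuous and positively homogeneous coefficients. To see this, represent the vectors of a basis and their opposites, and use the positive and negative parts of the coordinates.

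Let $\mathcal W$ be the set of all vectors $M(t_0)[g_{v(t_0)},g_{w(t_0)}](\hat x(t_0))$, where $v,w$ are uniformly flat on a compact set $E$ and $t_0\in E\cap(0,1)$ is a density point of $E$. Exchanging $v$ and $w$ shows that $\mathcal W=-\mathcal W$.

\begin{lemma}\label{key}
If $\hat u$ is a local weak Pareto efficient solution of $(P)$, then
\[
K+\operatorname{span}\mathcal W\neq\R^{m+l}.
\]
\end{lemma}

\begin{proof}
Suppose that equality holds. Then there are finitely many $b_j\in\mathcal W$, arising from data $(E_j,v_j,w_j,t_j)$, and continuous maps $\kappa\colon\R^{m+l}\to K$ and $\theta_j\colon\R^{m+l}\to\R_+$ such that
\begin{equation}\label{decomposition}
z=\kappa(z)+\sum_j\theta_j(z)b_j .
\end{equation}
Here $\kappa(z)$ is a combination of fixed elements of $\mathcal G$ with nonnegative continuous coefficients. Let $z_0:=((-1,\dots,-1),0)\in\R^m\times\R^l$, and let $Z$ be the closed unit ball centered at $z_0$. All estimates below are uniform in $z\in Z$.

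\medskip
{\bf Step 1.} \emph{Choice of scales.} Let $d_j^\tau$ be given by Lemma \ref{loops} for the data $(E_j,v_j,w_j,t_j)$ and the integer $j$. For small $\tau$ the corresponding intervals do not overlap, even if some of the $t_j$ coincide. Let $\omega$ be a function given by Lemma \ref{correction} for all the pairs $(v_j,w_j)$, with $N$ so large that the lemma applies to every $\sqrt{\theta_j(z)}\,d_j^\tau$. For small $a>0$, put
\[
\eps:=\omega(a)^{1/q_2},\qquad y:=(\eps a)^{1/(s-1)},\qquad \tau:=y/a=\eps y^{2-s}.
\]
These numbers tend to zero with $a$. We have $\tau a^q=\eps^{1-q}y^{1+(q-1)(s-1)}$ for every $q$. By \eqref{identities},
\begin{equation}\label{scales}
\tau y^s=\eps y^2,\qquad \omega(a)\tau a^{q_1}\le\eps y^{2/s},\qquad \omega(a)\tau a^{q_2}=\eps y^2 .
\end{equation}

\medskip
{\bf Step 2.} \emph{Insertion of loops.} Put $d:=a\sum_j\sqrt{\theta_j(z)}\,d_j^\tau$. By Lemma \ref{loops} and \eqref{scales},
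\begin{equation}\label{dest}
\begin{gathered}
\cL d=0,\qquad \cB(d)=y^2\sum_j\theta_j(z)b_j+o(y^2),\\
\|d\|_1\le Cy,\qquad \xi_d(1)=0,\qquad \|\xi_d\|_s^s\le C\tau y^s=o(y^2).
\end{gathered}
\end{equation}
There are no mixed terms in $\cB(d)$, since each $\xi_{d_j^\tau}$ vanishes outside its own interval. Applying Lemma \ref{correction} on each interval and using \eqref{scales}, we obtain $c\in L^\infty$, continuous in $z$, such that $\hat u+d+c\in\mathcal U$ and
\begin{equation}\label{cest}
\|c\|_\infty=o(1),\qquad \|c\|_1=o(y^{2/s}),\qquad \dist(\cL c,K_0)=o(y^2).
\end{equation}

\medskip
{\bf Step 3.} \emph{Compensation.} The vector $\cL c$ may be much larger than $y^2$, so we cancel it by a first-order variation. Let $\Pi$ be the orthogonal projection onto $K_0$. Since $K_0$ is a subspace contained in $K$, we can write
\begin{equation}\label{compensation}
y^2\kappa(z)-\Pi\cL c=\sum_i\alpha_i\big(\cL(u_i-\hat u)+\pi_i\big).
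\end{equation}
Here the finitely many $u_i\in\mathcal U$ and $\pi_i\in\R^m_+\times\{0\}$ are independent of $a$ and $z$, the $\alpha_i\ge0$ are continuous in $z$, and
\[
\alpha:=\sum_i\alpha_i\le C(y^2+\|c\|_1)=o(y^{2/s}).
\]
For small $a$, the control
\[
u:=(1-\alpha)(\hat u+d+c)+\sum_i\alpha_iu_i
\]
belongs to $\mathcal U$, and $\|u-\hat u\|_\infty\to0$ as $a\to0$. We have $u=\hat u+d+e$, where
\[
e:=c-\alpha(d+c)+\sum_i\alpha_i(u_i-\hat u),\qquad \|e\|_1=o(y^{2/s}).
\]
Since $s\le2$, the quantity $\Theta$ of Proposition \ref{expansion} is $o(y^2)$, and so is $\alpha\cL c$. By \eqref{cest} and \eqref{compensation},
\[
\cL(d+e)+\sum_i\alpha_i\pi_i=y^2\kappa(z)+o(y^2).
\]

\medskip
{\bf Step 4.} \emph{Conclusion.} Proposition \ref{expansion}, \eqref{decomposition} and \eqref{dest} show that the continuous map
\[
\Psi(z):=y^{-2}\Big(\Phi(x_u(1))-\Phi(\hat x(1))+\sum_i\alpha_i\pi_i\Big)
\]
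satisfies $|\Psi(z)-z|\le1$ on $Z$ when $a$ is small. By Brouwer's theorem, $z\mapsto z_0+z-\Psi(z)$ has a fixed point in $Z$. There $\Psi(z)=z_0$, so $H(x_u(1))=0$ and $F_j(x_u(1))\le F_j(\hat x(1))-y^2$ for all $j$. This contradicts the efficiency of $\hat u$.
\end{proof}

The main result is the following multiplier rule.

\begin{theorem}\label{main}
Let $1<s\le2$, let the data of $(P)$ be of class $C^{1,s-1}$, and let $\hat u$ be a local weak Pareto efficient solution. Then there exist $(\mu,\nu)\in(\R^m_+\times\R^l)\setminus\{0\}$ and an arc $p$ for which the following hold:
\begin{enumerate}[\rm(i)]
\item the adjoint equation and the transversality condition \eqref{adjoint};
\item the minimum condition: for almost all $t$,
\[
\langle p(t),g_{u-\hat u(t)}(\hat x(t))\rangle\ge0\qquad\forall u\in Q;
\]
\item the second-order condition: for almost all $t$,
\[
\langle p(t),[g_v,g_w](\hat x(t))\rangle=0\qquad\forall v,w\in V(t).
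\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{key}, some $\lambda=(\mu,\nu)\ne0$ is nonnegative on the convex cone $K+\operatorname{span}\mathcal W$. Thus $\lambda\in\Lambda$ and $\lambda\perp\mathcal W$. The arc $p:=p_\lambda$ satisfies (i) and (ii).

The map $V$ has nonempty closed values and a Borel graph. Hence it has Lebesgue measurable selections $v_1,v_2,\dots$ whose values are dense in $V(t)$ for each $t$; see \cite[Theorem 8.1.4]{AF}. Fix $i,j$. By the theorems of Lusin and Egorov, almost all of $[0,1]$ is covered by countably many compact sets on which $v_i$ and $v_j$ are continuous and uniformly flat. Almost every point of such a set is a density point. Since $\lambda\perp\mathcal W$, we get $\langle p(t),[g_{v_i(t)},g_{v_j(t)}](\hat x(t))\rangle=0$ for almost all $t$. Condition (iii) follows by density.
\end{proof}

We now apply the theorem to the Lagrange problem
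\begin{equation}\notag
(P_L)\qquad
\begin{cases}
\text{Min}\ \int_0^1L(u(t))\,dt,\quad u\in L^\infty([0,1],\R^k),\\
\text{subject to}\\
\dot x=f(x)+g_u(x),\quad x(0)=x^0,\quad x(1)=\bar x,
\end{cases}
\end{equation}
where $L\colon\R^k\to\R$ is convex and differentiable. A solution $\hat u$ is \emph{normal} if $\nabla L(\hat u)+B^Tp=0$ a.e.\ for some solution $p$ of $\dot p=-A^Tp$. Otherwise it is \emph{strictly abnormal}. If $f=0$ and $L(u)=|u|^2$, the global solutions of $(P_L)$ correspond to the constant-speed length minimizers of the sub-Riemannian structure generated by $g_1,\dots,g_k$.

\begin{corollary}\label{lagrange}
Let the vector fields be of class $C^{1,s-1}$, and assume that, for each $u\in\R^k$,
\begin{equation}\label{Lflat}
L(u+v)-L(u)-\langle\nabla L(u),v\rangle=o(|v|^{q_1})\qquad\text{as }v\to0 .
\end{equation}
If $\hat u$ is a strictly abnormal local solution of $(P_L)$, then $\dot p=-A^Tp$ has a nonzero solution such that
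\begin{equation}\label{fullgoh}
\langle p(t),g_i(\hat x(t))\rangle=\langle p(t),[g_i,g_j](\hat x(t))\rangle=0\qquad\text{for all }t,i,j.
\end{equation}
Assumption \eqref{Lflat} holds if $L(u)=|u|^2$ and $s>\sqrt2$. If $s=2$, it holds for every differentiable convex $L$.
\end{corollary}

\begin{proof}
Add a state with $\dot x_{n+1}=u_{k+1}$. Let $Q$ be the epigraph of $L$, let $F:=x_{n+1}$, and let $H:=x-\bar x$. Then $(\hat u,L(\hat u))$ is a local solution of a problem $(P)$.

By \eqref{minimum}, a multiplier with $\mu>0$ would make $\hat u$ normal. For $\mu=0$, condition \eqref{minimum} says that $B^Tp_\lambda\equiv0$. Hence $\Lambda$ is a subspace, and Remark \ref{rem} shows that all the seminorms $|\cdot|_t$ vanish. By \eqref{Lflat}, the direction $(v,\langle\nabla L(\hat u(t)),v\rangle)$ is then flat for every $v\in\R^k$. Theorem \ref{main} gives \eqref{fullgoh} for almost all $t$, and so for all $t$ by continuity. Finally, $p(1)=\nu\ne0$.
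\end{proof}

The system is said to be \emph{of step two} if the fields $g_i$ and $[g_i,g_j]$ span $\R^n$ at every point. The second part of the next proof uses the familiar scheme of lowering the cost on a short interval and then restoring the endpoint; compare \cite{LM}.

\begin{theorem}\label{regularity}
Let the system be of step two and of class $C^{1,s-1}$, and let $\hat u$ be a global solution of $(P_L)$ with $L(u)=|u|^2$. After a change of $\hat u$ on a null set, the following hold.
\begin{enumerate}[\rm(i)]
\item If $\sqrt2<s\le2$, then $\hat u$ is normal and $\hat x$ is of class $C^{2,s-1}$.
\item If $1<s\le\sqrt2$, then $\hat u$ and $\dot{\hat x}$ are H\"older continuous with exponent $(s-1)/(2-s)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) In step two, \eqref{fullgoh} forces $p=0$. By Corollary \ref{lagrange}, $\hat u$ is normal. Thus $\hat u=-\frac12B^Tp$ is Lipschitz. Consequently $\dot{\hat x}$ is Lipschitz and $A$ is H\"older continuous with exponent $s-1$. It follows that $p$, $B$, $\hat u$ and $\dot{\hat x}$ are of class $C^{1,s-1}$.

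\medskip
(ii) We use Proposition \ref{expansion} and Lemma \ref{loops} with $\Phi$ the identity of $\R^n$. Let $I\subset[0,1]$ be an interval of small length $h$. Let $\bar u$ be the mean of $\hat u$ on $I$, and define $\sigma\ge0$ by $\sigma^2h=\int_I|\hat u-\bar u|^2$. Then $\sigma\le2\|\hat u\|_\infty$. By Campanato's theorem \cite{Cam}, it suffices to prove that
\begin{equation}\label{campanato}
\sigma\le Ch^{(s-1)/(2-s)},
\end{equation}
with $C$ independent of $I$. We may assume that $\sigma>0$.

Put $d_0:=\bar u-\hat u$ on $I$ and $d_0:=0$ elsewhere. Then $\|d_0\|_1\le\sigma h$. Since $d_0$ has mean zero and $RB$ is Lipschitz,
\begin{equation}\label{d0}
|\xi_{d_0}|\le C\sigma h\ \text{ on }I,\qquad |\xi_{d_0}|\le C\sigma h^2\ \text{ outside }I,\qquad |\cL d_0|\le C\sigma h^2 .
\end{equation}

Choose $t_0\in\{\frac14,\frac34\}$ at distance at least $\frac18$ from $I$. Averaging near $t_0$ shows that the range of $\cL$ contains each $R(t_0)g_i(\hat x(t_0))$. By the step two assumption, every $z\in\R^n$ can therefore be written as
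\[
z=\cL e_0(z)+\sum_j\theta_j(z)b_j,
\]
where $e_0\colon\R^n\to L^\infty$ and $\theta_j\ge0$ are continuous, and each $b_j$ has the form $R(t_0)[g_v,g_w](\hat x(t_0))$. Let $d_j^\tau$ be the corresponding loops of Lemma \ref{loops}, with $E=[0,1]$ and constant $v,w$. Fix a linear right inverse $\cL^{-1}$ of $\cL$, defined on its range.

For a number $\eps\in(0,1)$ to be fixed below and for $|z|\le1$, put
\begin{gather*}
y^2:=\eps^{-1}\big((\sigma h)^2+(\sigma h)^sh\big),\qquad \tau:=\eps y^{2-s},\\
d_*:=\frac y\tau\sum_j\sqrt{\theta_j(z)}\,d_j^\tau,\qquad d:=d_0+d_*,\qquad e:=y^2e_0(z)-\cL^{-1}\cL d_0 .
\end{gather*}
For fixed $\eps$, both $y$ and $\tau$ tend to zero with $h$, uniformly in $I$. Since $\sigma h\le y$, we have $\|d\|_1\le Cy$ and
\[
\|e\|_\infty\le C(y^2+\sigma h^2)\le C(y^2+yh).
\]
Also $(\sigma h^2)^s\le(\sigma h)^sh\le\eps y^2$. From Lemma \ref{loops} and \eqref{d0}, we obtain
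\begin{align*}
\cL(d+e)&=y^2\cL e_0(z),\\
\Big|\cB(d)-y^2\sum_j\theta_j(z)b_j\Big|&\le o(y^2)+C(\sigma h)^2+Cy\sigma h^2\le(C\eps+o(1))y^2,\\
\Theta&\le C\tau y^s+C(\sigma h)^sh+o(y^2)\le(C\eps+o(1))y^2 .
\end{align*}
Here $C$ does not depend on $\eps$, and $o(1)\to0$ as $h\to0$. Fix $\eps$ small. For all small $h$, the control $u:=\hat u+d+e$ then satisfies $|x_u(1)-\bar x-y^2z|\le y^2$. By Brouwer's theorem, $x_u(1)=\bar x$ for some $z$ with $|z|\le1$.

The function $d_*$ is orthogonal in $L^2$ to $\hat u$ and to $d_0$, and $\|d_*\|_2^2\le Cy^2/\tau\le Cy^s$. Optimality gives
\[
0\le\|u\|_2^2-\|\hat u\|_2^2\le-\sigma^2h+Cy^s+C\|e\|_\infty .
\]
Hence
\[
\sigma^2h\le C\big(\sigma^sh^s+\sigma^{s^2/2}h^{(s^2+s)/2}+\sigma h^2\big).
\]
According to which term on the right is largest, $\sigma\le Ch^\beta$ holds with $\beta$ equal to
\[
\frac{s-1}{2-s},\qquad \frac{s^2+s-2}{4-s^2}=\frac{s-1}{2-s},\qquad\text{or}\qquad 1 .
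\]
Since $(s-1)/(2-s)<1$, this proves \eqref{campanato}.
\end{proof}

\section{Sharpness of the conditions}\label{S4}

We begin with an interpolation inequality.

\begin{lemma}\label{interpolation}
Let $1\le q\le q_2$ and $\beta:=1+(q-1)(s-1)$. For a Lipschitz function $\psi\colon[0,1]\to\R^3$ with $\psi(0)=0$, put
\[
G:=\int_0^1|\psi|^s\,dt,\qquad J:=\int_0^1|\psi||\dot\psi|\,dt .
\]
If $G\le J$, then $J^{\beta/2}\le2\|\dot\psi\|_q^q$.
\end{lemma}

\begin{proof}
We have $\beta\le2$, $(2-\beta)+s(q-1)=q$ and $\|\psi\|_\infty^2\le2J$. By H\"older's inequality,
\[
J^q\le\|\psi\|_\infty^{2-\beta}G^{q-1}\|\dot\psi\|_q^q\le(2J)^{1-\beta/2}J^{q-1}\|\dot\psi\|_q^q .\qedhere
\]
\end{proof}

\begin{theorem}\label{sharp}
Let $1<s\le2$. Theorem \ref{main} becomes false, even for global solutions of problems with one objective, after any one of the following changes in Definition \ref{flat}:
\begin{enumerate}[\rm(i)]
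\item $o(|a|^{q_1})$ is replaced by $O(|a|^{q_1})$;
\item $o(|a|^{q_2})$ is replaced by $O(|a|^{q_2})$;
\item the seminorms $|\cdot|_t$ are defined using the closure of $K$ instead of $K$.
\end{enumerate}
\end{theorem}

\begin{proof}
Each example has a state $\psi\in\R^3$, controls $v\in\R^3$ and $r\in\R$, and the constraints
\[
\dot\psi=v,\qquad r\ge|v|^q .
\]
All states start at zero, and the reference process is identically zero. For the coordinate directions of $v_2$ and $v_3$, we take the correction $c_a$ of size $|a|^q$ in the variable $r$. In each example $[g_2,g_3]$ is a nonzero constant multiple of $\partial_z$. We use the notation of Lemma \ref{interpolation}.

\medskip
(i) Take $q=q_1$, so that $\beta/2=1/s$. Minimize $\eta(1)$ subject to
\[
\dot z=|\psi|^s+\tfrac1{36}\psi_2v_3,\qquad \dot\eta=r-3\psi_1,\qquad \psi(1)=0,\quad z(1)=0 .
\]
Every feasible process satisfies $G\le J/36$. By Lemma \ref{interpolation},
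\[
3\int_0^1\psi_1\,dt\le3G^{1/s}\le\tfrac12J^{1/s}\le\int_0^1r\,dt .
\]
So the zero process is optimal.

For a multiplier, $p_\eta=\mu$ and $\dot p_{\psi_1}=3\mu$. Testing \eqref{minimum} with $|v|=r=1$ gives $|p_\psi|\le\mu$. Hence $3\mu\le2\mu$, so $\mu=0$ and $p_\psi=0$. Thus $\Lambda$ is a line, and the adjoint arcs are the constant multiples of $dz$. No nonzero one annihilates $[g_2,g_3]$. On the other hand, $|c_a|=|a|^{q_1}$, and $|c_a|_t=0$ by Remark \ref{rem}.

\medskip
(ii) Take $q=q_2$. Minimize $z(1)$, without terminal constraints, where
\[
\dot z=|\psi|^s+\psi_2v_3+r .
\]
Since $s$ and $q_2$ are conjugate exponents, Young's inequality gives $\dot z\ge0$. So the zero process is optimal. The adjoint arcs of the multipliers are the positive multiples of $dz$, and none annihilates $[g_2,g_3]$. Here $|c_a|=o(|a|^{q_1})$ and $|c_a|_t=O(|a|^{q_2})$.

\medskip
(iii) Take $q_1<q<q_2$, so that $\beta<2$. Add scalar controls $w,r'$ with $r'\ge|w|^{2/\beta}$. Minimize $\eta(1)$ subject to
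\[
\dot z=|\psi|^s+\psi_2v_3+r',\qquad \dot\eta=r-\tfrac12w,\qquad z(1)=0 .
\]
Feasibility gives $G+\int|w|^{2/\beta}\le J$. Hence $\int w\le J^{\beta/2}\le2\int r$, and the zero process is optimal.

Condition \eqref{minimum} reads $\mu(r-w/2)+\nu r'\ge0$ on $Q$. Since $2/\beta>1$, the multipliers are those with $\mu=0$ and $\nu>0$. None of them annihilates $[g_2,g_3]$, while all of them annihilate $M(t)B(t)c_a$. So this vector lies in $\Lambda^\perp=\overline K\cap(-\overline K)$. Finally, $|c_a|=o(|a|^{q_1})$.
\end{proof}

\begin{remark}
Consider the problem in (i) with $q>q_1$. The multipliers are unchanged, and Theorem \ref{main} shows that the zero process is not locally optimal. If $\sqrt2<s<2$, one can take $q_1<q<2$. Every critical direction with $\psi\not\equiv0$ is then nonregular in the sense of \cite{HKLT}, because the second-order quotients of the state equation contain the unbounded term $2\eps^{s-2}|\psi|^s$. If, in addition, its $r$-component vanishes, then its set of second-order admissible variations is empty as well. Thus Theorem \ref{main} detects nonoptimality by means of directions which are nonregular in both respects.
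\end{remark}

Our last result shows that the threshold persists for length minimizers. The construction is modeled on the Martinet-type examples of Montgomery \cite{Mon} and of Liu and Sussmann \cite{LS}. In the smooth setting and in higher step, a nonsmooth minimizer was placed in the singular set of such a structure in \cite{CJM}.

\begin{theorem}\label{example}
Let $1<s\le\sqrt2$, and let $\frac1{2-s}\le\rho\le2$ with $\rho\ne1+\frac1s$. There is a sub-Riemannian structure on $\R^5$, of rank four, step two and class $C^{1,s-1}$, which has a strictly abnormal length minimizer. No nonzero adjoint arc along it satisfies \eqref{fullgoh}. If $\rho<2$, its velocity in the constant-speed parametrization is not H\"older continuous with any exponent greater than $\rho-1$.
\end{theorem}

Taking $\rho$ close to $1/(2-s)$, we see that the exponent in Theorem \ref{regularity}(ii) is optimal.

\begin{proof}
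Let $0<\delta\le\frac1{16}$ be a number to be fixed at the end. The constants below depend only on $s$ and $\rho$. Put $\varphi(r):=\delta|r|^\rho$, $\psi(x):=(x_2-\varphi(x_1),x_3,x_4)$, and
\[
g_1:=\partial_1+|\psi|^s\partial_5,\qquad g_2:=\partial_2,\qquad g_3:=\partial_3,\qquad g_4:=\partial_4+x_3\partial_5 .
\]
These fields are of class $C^{1,s-1}$, because $\rho\ge1/(2-s)\ge s$. The structure is of step two, because $[g_3,g_4]=\partial_5$. The curve
\[
\Gamma:=\{(r,\varphi(r),0,0,0)\;|\;-1\le r\le1\}
\]
is horizontal and has length $\hat T\le3$. We claim that it is a length minimizer when $\delta$ is small.

Let $x\colon[0,T]\to\R^5$ be a trajectory with the same initial and final points, with control $|u|=1$ and with $T\le\hat T$. Then $|x_1|\le4$, so $|\varphi'(x_1)|\le\frac12$. We write $\psi(t)$ for $\psi(x(t))$; this function vanishes at $0$ and at $T$. Put
\[
\mathbf t(r):=\frac{(1,\varphi'(r),0,0)}{\sqrt{1+\varphi'(r)^2}},\qquad
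\chi:=\mathbf t_2,\qquad
\mathcal E:=\int_0^T|u-\mathbf t(x_1)|^2\,dt .
\]
It suffices to prove that $\mathcal E=0$, for then $x$ is the arclength parametrization of $\Gamma$. Suppose that $\mathcal E>0$.

\medskip
{\bf Step 1.} \emph{Consequences of $T\le\hat T$.} We have $|\dot\psi|\le2|u-\mathbf t(x_1)|$, so $\|\dot\psi\|_2\le2\mathcal E^{1/2}$. Moreover,
\[
\langle u,\mathbf t(x_1)\rangle=\sqrt{1+\varphi'(x_1)^2}\;\dot x_1+\chi(x_1)\dot\psi_1,
\]
and the first term on the right has integral $\hat T$. Therefore
\begin{equation}\label{excess}
\mathcal E=2(T-\hat T)-2\int_0^T\chi(x_1)\dot\psi_1\,dt\le2\Big|\int_0^T\chi(x_1)\dot\psi_1\,dt\Big| .
\end{equation}
In particular, $\mathcal E\le C\delta\mathcal E^{1/2}$, so $\mathcal E\le1$ for small $\delta$. Let $Z:=\{t\;|\;u_1(t)<\frac12\}$. Since $\mathbf t_1(x_1)\ge2/\sqrt5$,
\begin{equation}\label{back}
|Z|\le C\mathcal E,\qquad u_1\ge\tfrac12-\tfrac32\mathbf 1_Z .
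\end{equation}
The integral of $u_1=\dot x_1$ over $\{|x_1|\le r\}$ equals $2\min\{r,1\}$. Hence \eqref{back} gives
\begin{equation}\label{occupation}
\big|\{t\;|\;|x_1(t)|\le r\}\big|\le Cr\qquad\text{for }r\ge\mathcal E .
\end{equation}

\medskip
{\bf Step 2.} \emph{Consequences of $x_5(T)=0$.} Put $S:=\|\psi\|_\infty$, $G:=\int|\psi|^s$ and $J:=\int|\psi||\dot\psi|$. Then
\[
S\le C,\qquad S^2\le2J,\qquad J\le2(S^{2-s}G\,\mathcal E)^{1/2}.
\]
The endpoint condition reads $\int|\psi|^su_1+\int\psi_2\dot\psi_3=0$. By \eqref{back} and the inequality $S^s\le CS^{2-s}$,
\[
G\le2J+CS^s\mathcal E\le4(S^{2-s}G\,\mathcal E)^{1/2}+CS^{2-s}\mathcal E .
\]
Thus $G\le CS^{2-s}\mathcal E$, and then $S^2\le2J\le CS^{2-s}\mathcal E$. It follows that $S^s\le C\mathcal E$ and $G\le C\mathcal E^{2/s}$. In other words,
\begin{equation}\label{psis}
\|\psi\|_s\le C\mathcal E^{2/s^2}.
\end{equation}

\medskip
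{\bf Step 3.} \emph{Estimate of the right-hand side of \eqref{excess}.} Put $h:=\mathcal E^{1/(2\rho-1)}$, so that $\mathcal E\le h\le1$. Let $\chi_h$ be the continuous function which is affine on $[-h,h]$ and equals $\chi$ elsewhere. Then
\[
|\chi-\chi_h|\le C\delta h^{\rho-1}\mathbf 1_{[-h,h]},\qquad |\chi_h'(r)|\le C\delta\max\{|r|,h\}^{\rho-2}.
\]
By \eqref{occupation},
\[
\|(\chi-\chi_h)(x_1)\|_2\le C\delta h^{\rho-1/2}=C\delta\mathcal E^{1/2}.
\]
Applying \eqref{occupation} with $r=2^jh$, and using $1/q_2=1-1/s$, we also get
\[
\int_0^T|\chi_h'(x_1)|^{q_2}\,dt\le C\delta^{q_2}\sum_{j\ge0,\ 2^jh\le8}(2^jh)^{q_2(\rho-1-1/s)} .
\]
Since $\rho\ne1+1/s$, this yields $\|\chi_h'(x_1)\|_{q_2}\le C\delta h^{\min\{0,\rho-1-1/s\}}$.

In \eqref{excess}, write $\chi=(\chi-\chi_h)+\chi_h$ and integrate the second term by parts. By H\"older's inequality and \eqref{psis},
\[
\mathcal E\le C\delta(\mathcal E+\mathcal E^{\vartheta}),\qquad
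\vartheta:=\frac2{s^2}+\frac{\min\{0,\rho-1-1/s\}}{2\rho-1}.
\]
If $\rho>1+1/s$, then $\vartheta=2/s^2\ge1$. If $\rho<1+1/s$, then
\[
\vartheta-1=\frac{(2+s)\big((2-s)\rho-1\big)}{s^2(2\rho-1)}\ge0 .
\]
In both cases $\mathcal E\le C\delta\mathcal E$, which is impossible for small $\delta$. This proves the claim.

\medskip
{\bf Step 4.} \emph{Properties of the minimizer.} The constant-speed control of $\Gamma$ is $\hat u=\hat T\,\mathbf t(\hat x_1)$, which is continuous and not constant. Along $\Gamma$ we have $g_1'=0$ and $\hat u_4=0$, so $A=0$. Thus $B^Tp$ is constant for every adjoint arc $p$, and $2\hat u+B^Tp=0$ is impossible. Hence $\Gamma$ is strictly abnormal. Since the structure is of step two, \eqref{fullgoh} forces $p=0$.

Finally, $\hat x_1$ is bi-Lipschitz, and $|\hat u_2|$ is comparable to $|\hat x_1|^{\rho-1}$. So, for $\rho<2$, the velocity is not H\"older continuous with any exponent greater than $\rho-1$. The proof is complete.
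\end{proof}

\begin{thebibliography}{99}

\bibitem{AS96} A.A. Agrachev and A.V. Sarychev, \emph{Abnormal sub-Riemannian geodesics: Morse index and rigidity}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 13 (1996), 635--690.

\bibitem{AS99} A.A. Agrachev and A.V. Sarychev, \emph{Sub-Riemannian metrics: minimality of abnormal geodesics versus subanalyticity}, ESAIM Control Optim. Calc. Var. 4 (1999), 377--403.

\bibitem{AR} F. Angrisani and F. Rampazzo, \emph{Goh and Legendre--Clebsch conditions for nonsmooth control systems}, preprint, 2023.

\bibitem{AF} J.-P. Aubin and H. Frankowska, \emph{Set-Valued Analysis}, Birkh\"auser, Boston, 1990.

\bibitem{BGYZZ} M. Benko, H. Gfrerer, J.J. Ye, J. Zhang and J. Zhou, \emph{Second-order optimality conditions for general nonconvex optimization problems and variational analysis of disjunctive systems}, arXiv:2203.10015.

\bibitem{BMP} F. Boarotto, R. Monti and F. Palmurella, \emph{Third order open mapping theorems and applications to the end-point map}, arXiv:1907.11016.

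\bibitem{Cam} S. Campanato, \emph{Propriet\`a di h\"olderianit\`a di alcune classi di funzioni}, Ann. Scuola Norm. Sup. Pisa (3) 17 (1963), 175--188.

\bibitem{CJM} Y. Chitour, F. Jean, R. Monti, L. Rifford, L. Sacchelli, M. Sigalotti and A. Socionovo, \emph{Not all sub-Riemannian minimizing geodesics are smooth}, preprint, 2025.

\bibitem{CW} C. Christof and G. Wachsmuth, \emph{No-gap second-order conditions via a directional curvature functional}, arXiv:1707.07579.

\bibitem{FT} H. Frankowska and D. Tonon, \emph{Pointwise second-order necessary optimality conditions for the Mayer problem with control constraints}, SIAM J. Control Optim. 51 (2013), 3814--3843.

\bibitem{Goh} B.S. Goh, \emph{Necessary conditions for singular extremals involving multiple control variables}, SIAM J. Control 4 (1966), 716--731.

\bibitem{HKLT} N.Q. Huy, B.T. Kien, G.M. Lee and N.V. Tuyen, \emph{Second-order optimality conditions for multiobjective optimization problems with constraints}, arXiv:1909.09795.

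\bibitem{Joz} M. J\'o\'zwikowski, \emph{New second-order optimality conditions in sub-Riemannian geometry}, arXiv:2201.00041.

\bibitem{Kaw} H. Kawasaki, \emph{An envelope-like effect of infinitely many inequality constraints on second-order necessary conditions for minimization problems}, Math. Program. 41 (1988), 73--96.

\bibitem{LM} G.P. Leonardi and R. Monti, \emph{End-point equations and regularity of sub-Riemannian geodesics}, Geom. Funct. Anal. 18 (2008), 552--582.

\bibitem{LS} W. Liu and H.J. Sussmann, \emph{Shortest paths for sub-Riemannian metrics on rank-two distributions}, Mem. Amer. Math. Soc. 118 (1995), no. 564.

\bibitem{Mon} R. Montgomery, \emph{Abnormal minimizers}, SIAM J. Control Optim. 32 (1994), 1605--1620.

\bibitem{PZ} Zs. P\'ales and V. Zeidan, \emph{Nonsmooth optimum problems with constraints}, SIAM J. Control Optim. 32 (1994), 1476--1502.

\bibitem{Rif} L. Rifford, \emph{Sub-Riemannian Geometry and Optimal Transport}, Springer, Cham, 2014.

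\end{thebibliography}

\end{document}
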